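# DIMENSION FREE ROBUST ESTIMATES OF LOCATION BASED ON CONVEX CRITERIA

Claude

*Autonomous unpublished manuscript*

Move the points of a multivariate sample through the least total distance which makes their covariance matrix at most $\lambda I$, and then average them. This is a convex problem, and $\lambda=0$ gives the $L^1$ median. We show that if the uncontaminated law has a finite covariance matrix and $\lambda$ exceeds its largest eigenvalue by a suitable margin, then the bias under $\epsilon$ contamination, $\epsilon<1/2$, is at most $4(\lambda\epsilon)^{1/2}$ in every dimension. With $\lambda$ of the right order, the estimate attains the minimax rate for finite variance samples of which up to a quarter is replaced. For $\epsilon$ below an absolute constant, the same rate is attained by a suitably tuned $M_2$ estimate whose kernel is jointly convex in the location and a nuisance parameter. This second estimate has a Bahadur representation under the contaminated law.

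**Key Words and Phrases:** M estimates, U statistics, convexity, $L^1$ median, contamination bias, high dimension, Bahadur representation.

**AMS Subject classification:** Primary 62F35; Secondary 62F12, 62G35, 62H12, 90C25.

## 1. Introduction.

Let $X_1,\ldots,X_n$ be observations in $\mathcal R^d$. Haberman (1989) and Niemiro (1992) developed the asymptotic theory of estimates which minimize a sum of convex functions. Bose (1998) extended it to the $M_m$ estimates of Huber (1964), which minimize a U statistic with a convex kernel of order $m$. His class contains the $L^1$ median, Oja's median and the Hodges–Lehmann estimates of Chaudhuri (1992), but not Tukey's median. We ask how much robustness is lost by insisting on convexity.

In high dimensions the loss has appeared to be severe. If a fraction $\epsilon$ of a standard normal law is contaminated, the maximum bias of Tukey's median does not grow with $d$ (Chen and Tyler (2002)). That of the $L^1$ median grows like $\epsilon d^{1/2}$ (see Lai, Rao and Vempala (2016)). Prasad, Balakrishnan and Ravikumar (2019) and Mathieu (2022) found the same growth, for small $\epsilon$, for general classes of convex losses $\rho(|x-\theta|)$.

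Beginning with Diakonikolas et al. (2016) and Lai et al. (2016), many polynomial time estimates which avoid this growth have been found. Most of them filter the data or solve a sequence of problems around an updated centre; see for example Dalalyan and Minasyan (2022). The natural problem of choosing weights for the observations is not convex, and its landscape is studied by Zhu, Jiao and Steinhardt (2022) and Oliveira, Rico and Thompson (2026). Two convex formulations should be mentioned. The sum of squares method (Hopkins and Li (2018), Kothari, Steinhardt and Steurer (2018)) lifts a polynomial system to a much larger semidefinite program. The criteria of Depersin and Lecué (2022b) are convex in $\theta$, but their evaluation involves a nonconcave maximization over directions.

We show that a small change in the $L^1$ median is enough. Solve

$$\text{minimize }\ \sum_{i=1}^n|X_i-y_i|\quad\text{subject to}\quad n^{-1}\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)'\preceq\lambda I,\tag{1.1}$$

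and put $\theta_n=\bar y$. Here $\preceq$ is the semidefinite order. The constraint bounds the operator norm of the centred matrix of the $y_i$, so (1.1) is convex. It projects the empirical law, in the $L^1$ Wasserstein distance, on the laws with covariance at most $\lambda I$.

The minimum distance principle of Donoho and Liu (1988) would instead minimize the *number* of points moved. Our main result is that, for suitable $\lambda$, the convex problem already moves at most $3/2$ times as many points as are contaminated, whatever the dimension and wherever the outliers lie. A dimension free bias bound follows.

We also give an explicit convex kernel of order two, with a nuisance parameter, whose $M_2$ estimate has dimension free bias for small $\epsilon$. Thus the class studied by Bose contains an estimate which is rate optimal under a second moment condition.

The optimal rate itself is known (Lugosi and Mendelson (2021)), and it is attainable in polynomial time (Depersin and Lecué (2022a), Diakonikolas, Kane and Pensia (2020)). What is new here is that convex criteria of the classical kind attain it. Sums of Euclidean norms were used to absorb outliers by Balmand and Dalalyan (2015). Charikar, Steinhardt and Valiant (2017) gave each observation its own parameter, with a semidefinite coupling, inside an outlier removal loop. We know of no earlier bias bound for (1.1).

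Our estimates are equivariant under rigid motions but not under all affine maps. We prove a Bahadur representation under contamination only for the $M_2$ estimate.

The theorems are stated and illustrated in Section 2. They are proved in Section 3, which ends with two lemmas.

## 2. Main results and examples.

For a law $F$ on $\mathcal R^d$ and $\lambda>0$, consider the problem

$$\text{minimize }\ E_F[\,|X-Y(X)|-|X|\,]\quad\text{over } Y\in L^2(F;\mathcal R^d)\text{ with }\operatorname{Cov}_F(Y)\preceq\lambda I.\tag{2.1}$$

A solution exists for every $F$, by Lemma 1 below. Put $T_\lambda(F)=E_FY$, and say that $x$ is *moved* if $Y(x)\ne x$. For the empirical law $F_n$ this gives the estimate $\theta_n$ of (1.1), since averaging the $y_i$ over tied observations preserves both optimality and $\bar y$.

We shall use the following assumptions.

(I) $F=(1-\epsilon)P+\epsilon G$, where $0<\epsilon<1/2$ and $G$ is an arbitrary law.

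(II) $P$ has mean $\mu$ and a finite covariance matrix $\Sigma$, with smallest eigenvalue $\sigma_0^2$ and largest eigenvalue $\sigma^2$.

The largest variance which a fraction $\epsilon$ of $P$ can carry in one direction is

$$\kappa=\sup\{E_P[w(X)(v'(X-\mu))^2]:\ |v|=1,\ 0\le w\le1,\ E_Pw\le\epsilon\}.$$

Clearly $\epsilon\sigma^2\le\kappa\le\sigma^2$.

(III) $\lambda>0$ and $\lambda\ge\sigma^2+500\,\kappa/(1-2\epsilon)^2$.

In particular, (III) holds if $\epsilon\le1/4$, $\lambda>0$ and $\lambda\ge2001\sigma^2$. The constants have not been optimized. Throughout, $C$ denotes an absolute constant which may change from line to line.

To define the $M_2$ estimate, fix $L\ge1$ and put

$$|y|_M^2=y'My,\qquad \rho_M(y)=(1+|y|_M^2)^{1/2},\qquad \chi(y)=(1-|y|^2/L^2)_+^4,\qquad\eta=10^{-5}L^{-5}.$$

The parameter is $\vartheta=(\theta,a,M)$, where $\theta,a\in\mathcal R^d$ and $M$ is a symmetric matrix. It ranges over the convex set $D=\{|\theta-a|\le L,\ 0\prec M\preceq I\}$. The kernel is

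$$\begin{aligned}q(\vartheta,x_1,x_2)={}&\operatorname{tr}M-L^{-2}\log\det M-\log(1+|x_1-x_2|_M^2)\\&+\frac12\sum_{i=1}^2\Big[\rho_I\Big(\frac{x_i-a}{L}\Big)+\eta\,\chi(x_i-a)\,\rho_M(x_i-\theta)\Big].\end{aligned}\tag{2.2}$$

The small weight $\eta$ folds three steps into one criterion. The vector $a$ is a rough centre. The matrix $M$ becomes large in directions where the pairwise differences have too much variance. Finally $\theta$ is a smoothed $L^1$ median in the norm $|\cdot|_M$. With $\vartheta^*=(0,0,I)$, let

$$Q(\vartheta)=E_F[q(\vartheta,X_1,X_2)-q(\vartheta^*,X_1,X_2)],\qquad Q_n(\vartheta)=\binom n2^{-1}\sum_{i<j}q(\vartheta,X_i,X_j).$$

Then $Q$ is finite on $D$ for every $F$. In the last assumption, $\epsilon_0>0$ is a sufficiently small absolute constant, and the bound on $\sigma^2$ only fixes the unit of measurement.

(IV) $\epsilon\le\epsilon_0$, $\sigma^2\le1/8$ and $L^2\ge d/\epsilon$.

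**THEOREM 1.** *Suppose (I)–(III) hold. Then (2.1) has a unique solution. The moved set has $P$ probability less than $\epsilon/2$, and hence $F$ probability at most $3\epsilon/2$. Further,*

$$|T_\lambda(F)-\mu|\le4\{\epsilon(\lambda-\sigma_0^2)\}^{1/2}.\tag{2.3}$$

**THEOREM 2.** *For all $x_1,x_2$, the kernel (2.2) is convex in $\vartheta$ on $D$. If (I), (II) and (IV) hold, then $Q$ has a unique minimizer $\vartheta_0=(\theta_0,a_0,M_0)$. It is interior to $D$, and*

$$|\theta_0-\mu|\le C\epsilon^{1/2}.$$

*The same is true of $Q_n$, $n\ge2$, whenever $F_n$ satisfies (I), (II) and (IV).*

**THEOREM 3.** *There is an absolute constant $K$ with the following property. Let $X_1,\ldots,X_n$ be i.i.d. with a law $P$ satisfying (II). Let $\lambda>0$, $\lambda\ge K(\sigma^2+\operatorname{tr}\Sigma/n)$ and $1\le\ell\le n/K$. Then with probability at least $1-2e^{-\ell}$, for every $0\le\epsilon\le1/4$ and every sample obtained by replacing at most $\epsilon n$ observations, the estimate (1.1) satisfies*

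$$|\theta_n-\mu|\le C\Big\{\Big(\frac{\operatorname{tr}\Sigma}{n}\Big)^{1/2}+\Big(\frac{\lambda\ell}{n}\Big)^{1/2}+(\lambda\epsilon)^{1/2}\Big\}.\tag{2.4}$$

*For $\epsilon\le\epsilon_0/2$, the same holds for the location component of the minimizer of $Q_n$, computed with $L^2\ge nd$ and with $\lambda^{1/2}$ as the unit of measurement.*

**THEOREM 4.** *Suppose (I), (II) and (IV) hold, with $d$ and $L$ fixed. Let $X_1,X_2,\ldots$ be i.i.d. with the contaminated law $F$, and let $\vartheta_n$ minimize $Q_n$. Then $H=\nabla^2Q(\vartheta_0)$ is positive definite, $g=\nabla q(\vartheta_0,\cdot,\cdot)$ is bounded, and almost surely*

$$\vartheta_n-\vartheta_0=-H^{-1}\binom n2^{-1}\sum_{i<j}g(X_i,X_j)+O(n^{-1}\log\log n).\tag{2.5}$$

*In particular, $n^{1/2}(\vartheta_n-\vartheta_0)$ is asymptotically normal.*

When $\lambda$ is of the order of $\sigma^2+\operatorname{tr}\Sigma/n$, the right side of (2.4) is the minimax rate; see Lugosi and Mendelson (2021). Neither estimate in Theorem 3 uses $\epsilon$ or the confidence level. Theorem 4 needs no density, and no moments of $G$.

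**EXAMPLE 1.** (Between the $L^1$ median and the mean.) Problem (1.1) gives the $L^1$ median at $\lambda=0$. It gives the sample mean as soon as $\lambda$ reaches the largest eigenvalue of the sample covariance matrix. It retains a good property of each.

**PROPOSITION 1.** *(a) For any $\lambda$, $\theta_n$ stays bounded when fewer than $n/2$ observations are replaced arbitrarily.*

*(b) If the sample is i.i.d. from $P$ and $\sigma^2<\lambda$, then almost surely $\theta_n=\bar X_n$ for all large $n$.*

*(c) Suppose (I) and (II) hold with a known $\epsilon\le1/4$, and fix $\lambda_0>0$. Let $\lambda$ be the first of $\lambda_0,2\lambda_0,4\lambda_0,\ldots$ for which the computed solution of (2.1) moves $F$ probability at most $3\epsilon/2$. Then $|T_\lambda(F)-\mu|\le C\{\epsilon(\sigma^2+\lambda_0)\}^{1/2}$.*

Proof: For (a), the constraint gives $\sum|y_i-\theta_n|\le n(\lambda d)^{1/2}$. Comparison with $y_i\equiv0$ then gives

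$$\sum(|X_i-\theta_n|-|X_i|)\le n(\lambda d)^{1/2}.$$

If $k$ points are replaced, the left side is at least $(n-2k)|\theta_n|-2\sum|X_i|$, where the last sum is over the retained points. Part (b) follows from the strong law for the sample covariance matrix.

For (c), Theorem 1 gives $\lambda\le\max(\lambda_0,4002\sigma^2)$. Identity (3.6) below does not use (III), and here it holds with $\gamma\le5\epsilon/2\le5/8$. By the Cauchy–Schwarz inequality,

$$\tfrac38|T_\lambda(F)-\mu|\le\sigma(3\epsilon/2)^{1/2}+(5\lambda\epsilon/2)^{1/2}.\qquad\square$$

The estimate is closely related to Huber's. Let $h_M(y)=\min_z\{z'Mz/2+|y-z|\}$. This is convex in $y$ and concave in $M$, and it is Huber's loss when $M$ is a positive multiple of $I$. The conditions in Lemma 1 show that $T_\lambda(F)$ and the multiplier $M$ form a saddle point of

$$E_F[h_M(X-\theta)-|X|]-(\lambda/2)\operatorname{tr}M,\qquad M\succeq0.$$

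So Huber's ball is replaced by a possibly degenerate ellipsoid $\{|My|\le1\}$, which the data make thin in the contaminated directions. This is why the lower bounds for losses $\rho(|x-\theta|)$ do not apply.

**EXAMPLE 2.** (Known covariance matrix.) Let $\Sigma=I$ and $\epsilon\le1/4$. If $\kappa\le\bar\kappa$ and $\lambda=1+2000\bar\kappa$, then (2.3) bounds the bias by $C(\epsilon\bar\kappa)^{1/2}$.

Suppose $E_P|v'(X-\mu)|^k\le m_k^k$ for all unit $v$ and some $k>2$. Hölder's inequality allows $\bar\kappa=m_k^2\epsilon^{1-2/k}$, so the bias is at most $Cm_k\epsilon^{1-1/k}$. For the normal law $m_k\le Ck^{1/2}$, and the choice $k=2\log(1/\epsilon)$ gives

$$\sup_G\big|T_\lambda\big((1-\epsilon)N(\mu,I)+\epsilon G\big)-\mu\big|\le C\epsilon\{\log(1/\epsilon)\}^{1/2}\quad\text{for all }d.$$

As $\epsilon\to0$, this bound exceeds the order of the bias of Tukey's median only by the logarithmic factor.

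**EXAMPLE 3.** (U functionals.) Let $h$ be a symmetric kernel of order $m$ with values in a Euclidean space. Apply (1.1) to the $\binom nm$ values $h(X_{i_1},\ldots,X_{i_m})$. When $\lambda=0$ and $h$ is the average of its arguments, this is the $m$th order Hodges–Lehmann estimate.

Under (I), the law of $h$ under $F^m$ is an $m\epsilon$ contamination of its law under $P^m$. Suppose that $m\epsilon\le1/4$ and $\operatorname{Cov}_{P^m}(h)\preceq(\lambda/2001)I$. By Theorem 1, the population version of the estimate is within $4(m\epsilon\lambda)^{1/2}$ of $E_{P^m}h$, whatever the dimension of $h$. The kernel $h=(x_1-x_2)(x_1-x_2)'/2$ gives such a bound for the covariance matrix in the Frobenius norm.

## 3. Proofs.

Write $\xi=x-\mu$, and let $\|\cdot\|_F$ be the Frobenius norm.

**PROOF OF THEOREM 1.** Let $Y$ be a solution. Put $\theta=E_FY$, $z=Y-\theta$, $t=|x-Y|$, $\delta=\mu-\theta$ and $\beta=1-2\epsilon$. By Lemma 1 there is a matrix $M\succeq0$ such that $f=Mz$ satisfies, almost everywhere,

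$$|f|\le1,\qquad x-Y=tf,\qquad E_Ff=0,\qquad E_Fff'=\lambda M^2.\tag{3.1}$$

In particular $|f|=1$ at moved points, and $(1-\epsilon)|E_Pf|=\epsilon|E_Gf|\le\epsilon$.

For $\tau\ge0$ let $B_\tau=(I+\tau M)^{-1}$. These matrices commute, lie between $0$ and $I$, and decrease in $\tau$. Put $u=M(x-\theta)$. Since $x-\theta=z+tf$, we have

$$f=B_tu.\tag{3.2}$$

Thus a moved point has $|u|\ge1$. As $u=M\delta+M\xi$, we must bound both $M\delta$ and $\|M\|_F$. Each bound requires the other, and we obtain them together by letting $\tau$ decrease from infinity. Define

$$c_\tau=B_\tau M\delta,\qquad e_\tau=B_\tau M\xi,\qquad N_\tau=\|B_\tau M\|_F^2.$$

Then $B_\tau u=c_\tau+e_\tau$ and $E_P|e_\tau|^2\le\sigma^2N_\tau$.

*Step 1.* We claim that

$$|c_\tau|\le1\quad\text{implies}\quad N_\tau\le3\epsilon/(\lambda-\sigma^2).\tag{3.3}$$

By (3.2) and $B_t\preceq I$, we have $|B_\tau f|^2\le(B_\tau f)'(c_\tau+e_\tau)$. Also $2(B_\tau f)'e_\tau\le|B_\tau f|^2+|e_\tau|^2$. Hence

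$$|B_\tau f|^2\le2(B_\tau f)'c_\tau+|e_\tau|^2.$$

Use this inequality under $P$, and $|B_\tau f|\le1$ under $G$. By (3.1),

$$\lambda N_\tau=E_F|B_\tau f|^2\le\epsilon+2(1-\epsilon)|E_Pf|\,|c_\tau|+\sigma^2N_\tau\le3\epsilon+\sigma^2N_\tau.$$

Since (III) implies $\lambda>\sigma^2$, this proves (3.3).

*Step 2.* Let $r=1-\beta/2$. We claim that

$$|M\delta|<r.\tag{3.4}$$

The function $\tau\mapsto|c_\tau|$ is continuous and tends to $0$ as $\tau\to\infty$. So if (3.4) fails, then $|c_\tau|=r$ for some $\tau\ge0$. Fix this $\tau$.

At a point with $t\le\tau$ we have $f'B_\tau u=(B_tu)'B_\tau u\ge|B_\tau u|^2$. At a point with $t>\tau$ we have $f'B_\tau u\ge|B_tu|^2=1$. In both cases

$$f'c_\tau\ge\min\{|c_\tau+e_\tau|^2,1\}-|e_\tau|\ge r^2-3|e_\tau|.$$

Integrate under $P$ and use $|E_Pf|\le2\epsilon$. This gives $r(r-2\epsilon)\le3E_P|e_\tau|$. Now $r\ge1/2$ and $r-2\epsilon=\beta/2$. By (3.3), $\epsilon\sigma^2\le\kappa$ and (III),

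$$\frac\beta4\le3\Big(\frac{3\epsilon\sigma^2}{\lambda-\sigma^2}\Big)^{1/2}\le3\beta\Big(\frac3{500}\Big)^{1/2}<\frac\beta4.$$

This contradiction proves (3.4).

*Step 3.* Let $A$ be the moved set. By (3.4), $|M\xi|>\beta/2$ on $A$. Suppose $P(A)\ge\epsilon/2$, and take $w=\epsilon1_A/(2P(A))$. Apply the definition of $\kappa$ to each eigenvector of $M$, and then use (3.3) with $\tau=0$:

$$\frac{\epsilon\beta^2}{8}\le E_P[w|M\xi|^2]\le\kappa N_0\le\frac{3\epsilon\beta^2}{500}.$$

This is impossible. Hence

$$P(A)<\epsilon/2.\tag{3.5}$$

*Step 4.* We now use the familiar argument that a covariance bound controls the mean of a slightly altered law (Diakonikolas et al. (2016), Lai et al. (2016)). Assume $\delta\ne0$ and let $v=\delta/|\delta|$. Let $P_0$ be the restriction of $(1-\epsilon)P$ to the complement of $A$. Write $1-\gamma$ for its mass, and put $b=\int v'\xi\,dP_0$. Then $P_0\le F$, and $z=\delta+\xi$ outside $A$. Since $E_Fz=0$,

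$$(1-\gamma)|\delta|=-b-\int v'z\,d(F-P_0),\qquad b=-(1-\epsilon)\int_Av'\xi\,dP.\tag{3.6}$$

By (3.5), $\gamma\le\min(3\epsilon/2,5/8)$ and $b^2\le\epsilon\kappa/2$. Further,

$$\int(v'z)^2dP_0\ge\int(v'\xi)^2dP_0-\frac{b^2}{1-\gamma}\ge(1-\epsilon)(\sigma_0^2-\kappa)-\kappa\ge\sigma_0^2-3\kappa.$$

Since $E_F(v'z)^2\le\lambda$, the Cauchy–Schwarz inequality in (3.6) yields

$$\tfrac38|\delta|\le(\epsilon\kappa/2)^{1/2}+\{\tfrac32\epsilon(\lambda-\sigma_0^2+3\kappa)\}^{1/2}.$$

As $\kappa\le(\lambda-\sigma_0^2)/500$, this implies (2.3).

*Step 5.* Let $\tilde Y$ be another solution. By Lemma 1, both solutions minimize the Lagrangian with the same $M$. Its quadratic part must therefore be affine on the segment joining them, so $M(Y-\tilde Y)$ is almost surely constant. By (3.5) the two solutions have a common unmoved set of positive probability, so this constant is zero. By (3.1), $Y-\tilde Y$ lies in the range of $M$. Hence $Y=\tilde Y$ almost surely. $\square$

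**PROOF OF THEOREM 2.** *Convexity.* Differentiate along a line in the interior of $D$ with direction $(h,\alpha,V)$, and denote the derivatives by dots. Put $N=\|M^{-1/2}VM^{-1/2}\|_F$ and $R=|\alpha|/L$. The first line of (2.2) has second derivative at least $N^2/L^2$.

Consider one bracket in the second line, with observation $x$. If $|x-a|\ge L$, then $\chi$ and its first two derivatives vanish, and the bracket has nonnegative second derivative. So let $|x-a|<L$. Put $y=x-\theta$ and $\rho=\rho_M(y)$, so that $1\le\rho\le3L$. The first term in the bracket has second derivative at least $R^2/3$.

Direct calculation gives $|\dot\rho|\le|h|_M+N\rho/2$ and

$$\begin{aligned}\ddot\rho&=\frac{|h|_M^2-2h'Vy}{\rho}-\frac{(y'Vy-2h'My)^2}{4\rho^3}\\&\ge\frac{|h|_M^2}{\rho^3}-3|h|_MN-\frac{\rho N^2}{4}\ \ge\ \frac{|h|_M^2}{2\rho^3}-5\rho^3N^2.\end{aligned}$$

Also $|\dot\chi|\le8\chi^{1/2}R$ and $\ddot\chi\ge-8R^2$. Now

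$$16\chi^{1/2}R|h|_M\le\frac{\chi|h|_M^2}{4\rho^3}+256\rho^3R^2,\qquad 8RN\le4R^2+4N^2.$$

So the second derivative of $\chi\rho$ is at least

$$\frac{\chi|h|_M^2}{4\rho^3}-\rho^3(9N^2+268R^2).$$

Since $\eta\rho^3\le27\cdot10^{-5}L^{-2}$, we conclude that

$$\ddot q\ge\frac{N^2}{2L^2}+\frac12\sum_{i:\,|x_i-a|<L}\Big[\frac{R^2}{6}+\frac{\eta\,\chi(x_i-a)|h|_M^2}{108L^3}\Big].\tag{3.7}$$

This proves convexity in the interior of $D$, and on $D$ by continuity.

*Existence.* The term $\log(1+|x_1-x_2|_M^2)$ vanishes when $x_1=x_2$. So, up to a constant, $Q_n$ is the function $Q$ for $F=F_n$ with this term multiplied by $n/(n-1)$. We treat both cases at once by allowing a multiplier $k\in[1,2]$.

The criterion is continuous on $D$. It tends to infinity as $|a|\to\infty$ or $\det M\to0$. Hence it has a minimizer $(\theta,a,M)$.

*The matrix.* Put $\Delta=X_1-X_2$. Replacing $M$ by $sM$, $s<1$, cannot lower the criterion, and the last term of (2.2) is nondecreasing in $s$. Differentiation at $s=1$ gives

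$$\operatorname{tr}M\le\frac d{L^2}+kE_F\frac{|\Delta|_M^2}{1+|\Delta|_M^2}\le\epsilon+2(2\epsilon+2\sigma^2\operatorname{tr}M).$$

Thus $\operatorname{tr}M\le10\epsilon$. For small $\epsilon_0$ this gives $M\prec I$, so the gradient in $M$ vanishes:

$$kE_F\frac{\Delta\Delta'}{\rho_M(\Delta)^2}=I-L^{-2}M^{-1}+\frac\eta2E_F\frac{\chi(X-a)(X-\theta)(X-\theta)'}{\rho_M(X-\theta)}\preceq2I.\tag{3.8}$$

*The rough centre.* The map $\psi(y)=y/\rho_I(y)$ is bounded by one and is Lipschitz with constant one. Hence for any matrix $B$ and vector $p$,

$$|\psi(B(\mu-p))|\le|E_F\psi(B(X-p))|+2\epsilon+E_P|B\xi|.\tag{3.9}$$

A common translation of $\theta$ and $a$ stays in $D$. The gradient of $\chi\rho_M$ under such a translation has length at most $25$. Therefore

$$|E_F\psi((X-a)/L)|\le25\eta L\le\epsilon^{1/2}.$$

Also $E_P|\xi|^2/L^2\le\epsilon$. For small $\epsilon_0$, (3.9) now gives

$$|a-\mu|\le C\epsilon^{1/2}L,\qquad E_P[1-\chi(X-a)]\le4E_P|X-a|^2/L^2\le C\epsilon.\tag{3.10}$$

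*The location.* With $a$ and $M$ fixed, let $p$ minimize $E_F[\chi(X-a)\rho_M(X-p)]$ over all of $\mathcal R^d$. By (3.10) this function is strictly convex and tends to infinity with $|p|$. Put $w(x)=\chi(x-a)/\rho_M(x-p)$, so that $0\le w\le1$. Since $M$ is invertible,

$$E_F[w(X)(X-p)]=0.\tag{3.11}$$

Multiply (3.11) by $M^{1/2}$ and use (3.10) to get $|E_F\psi(M^{1/2}(X-p))|\le C\epsilon$. Also $E_P|\xi|_M^2\le C\epsilon$. Hence (3.9) gives $|\mu-p|_M\le C\epsilon^{1/2}$, and consequently

$$E_P|X-p|_M^2\le C\epsilon,\qquad E_P(1-w)\le C\epsilon.$$

Let $v$ be a unit vector with $v'(\mu-p)=|\mu-p|$. Then

$$E_P[w\,v'(X-p)]=|\mu-p|E_Pw-E_P[(1-w)v'\xi]\ge(1-C\epsilon)|\mu-p|-C\epsilon^{1/2}.\tag{3.12}$$

The set $S=\{\tilde x:|\tilde x-p|_M\le1\}$ has $P(S)\ge1/2$. For $\tilde x\in S$ and any $x$ we have $\rho_M(x-\tilde x)\le2\rho_M(x-p)$, so that

$$w(x)|v'(x-p)|\le\frac{2|v'(x-\tilde x)|}{\rho_M(x-\tilde x)}+|v'(\tilde x-p)|.$$

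Since $F\times F\ge(\epsilon/2)\,G\times P$, (3.8) gives $E_{G\times P}[(v'\Delta)^2/\rho_M(\Delta)^2]\le4/\epsilon$. Integrate the last display with $x$ under $G$ and $\tilde x$ under $P(\cdot\mid S)$. We obtain

$$\epsilon E_G[w|v'(X-p)|]\le8\epsilon^{1/2}+2\epsilon(|\mu-p|+1).\tag{3.13}$$

For small $\epsilon_0$, (3.11)–(3.13) imply $|p-\mu|\le C\epsilon^{1/2}$. With (3.10) this gives $|p-a|<L$. Thus $\theta=p$, and the minimizer is interior.

Finally, (3.7) holds for every $k\in[1,2]$. Together with (3.10), it shows that the Hessian of the criterion at the minimizer is positive definite. Convexity then gives uniqueness. $\square$

**PROOF OF THEOREM 3.** Assume that $\mu=0$. Apply Lemma 2 with $s^2=\lambda/K^{1/2}$. Then $\gamma\le K^{-1/2}+K^{-1}$. We work on the event given by the lemma, which does not depend on $\epsilon$ or on the replacements.

Change to zero the weights of the replaced observations. The average weight is now at least $1-\epsilon_1$, where $\epsilon_1=\epsilon+C_1\gamma$. For large $K$ we have $\epsilon_1\le1/3$. Let $P_1$ be the law obtained by normalizing these weights. The empirical law of the altered sample dominates $(1-\epsilon_1)P_1$, so it satisfies (I) with $P_1$ and $\epsilon_1$.

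By Lemma 2 and the Cauchy–Schwarz inequality, the mean $\mu_1$ and the covariance matrix $\Sigma_1$ of $P_1$ satisfy

$$|\mu_1|\le Cs(\gamma^{1/2}+\epsilon^{1/2}),\qquad\Sigma_1\preceq\tfrac32C_1s^2I\preceq(\lambda/4501)I,$$

again for large $K$. So (III) holds, and Theorem 1 gives $|\theta_n-\mu_1|\le4(\lambda\epsilon_1)^{1/2}$. Since $\lambda\gamma=(K^{1/2}\operatorname{tr}\Sigma+\lambda\ell)/n$, (2.4) follows.

For the $M_2$ estimate, take $K$ so large that $C_1\gamma\le\epsilon_0/2$. Then $d/L^2\le1/n\le\epsilon_1\le\epsilon_0$. So (IV) holds in units of $\lambda^{1/2}$, and we use Theorem 2 in place of Theorem 1. $\square$

**PROOF OF THEOREM 4.** On a compact neighbourhood of $\vartheta_0$ in the interior of $D$, the derivatives of $q$ of orders one to three are bounded uniformly in $x_1,x_2$. For the term in $x_1-x_2$ this holds because $M$ stays away from singularity. For the last term it holds because $\chi$ is three times continuously differentiable with compact support. For the other terms it is clear. We have already shown that $H$ is positive definite.

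Convexity and the strong law for U statistics give $\vartheta_n\to\vartheta_0$ almost surely, as in Theorem 1 of Bose (1998). So for large $n$,

$$0=\nabla Q_n(\vartheta_0)+\nabla^2Q_n(\vartheta_0)(\vartheta_n-\vartheta_0)+O(|\vartheta_n-\vartheta_0|^2).$$

Put $r_n=(n^{-1}\log\log n)^{1/2}$. A U statistic with a bounded kernel differs from its mean by $O(r_n)$ almost surely (Serfling (1980), Chapter 5). Thus $\nabla Q_n(\vartheta_0)=O(r_n)$ and $\nabla^2Q_n(\vartheta_0)=H+O(r_n)$. The expansion gives first $|\vartheta_n-\vartheta_0|=O(r_n)$ and then (2.5). Asymptotic normality follows from the central limit theorem for U statistics. $\square$

**LEMMA 1.** *For every $F$ and $\lambda>0$, problem (2.1) has a solution. There is a matrix $M\succeq0$ such that every solution $Y$ minimizes the Lagrangian*

$$E_F[|X-Y|-|X|]+\tfrac12\operatorname{tr}(M\operatorname{Cov}_FY)$$

*over $L^2(F;\mathcal R^d)$, and $f=M(Y-E_FY)$ satisfies (3.1) with $t=|x-Y|$.*

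PROOF. The objective $J(Y)$ of (2.1) is convex and continuous on $L^2$, and the feasible set is closed and convex. A feasible $Y$ with mean $\theta$ has $E_F|Y-\theta|^2\le\lambda d$, so $J(Y)\ge J(\theta)-(\lambda d)^{1/2}$. Since $J(\theta)\to\infty$ as $|\theta|\to\infty$, minimizing sequences are bounded. Weak compactness now gives a solution.

The map $Y\mapsto\operatorname{Cov}_FY$ is convex for the semidefinite order, and constant functions are strictly feasible. The Lagrange multiplier theorem for convex problems with a cone constraint (Luenberger (1969), Section 8.3) therefore gives $M\succeq0$ such that every solution minimizes the Lagrangian and satisfies $\operatorname{tr}\{M(\lambda I-\operatorname{Cov}_FY)\}=0$. Both factors are positive semidefinite, so $M\operatorname{Cov}_FY=\lambda M$. This gives $E_Fff'=\lambda M^2$, and $E_Ff=0$ is immediate.

The quadratic part of the Lagrangian has $L^2$ gradient $f$, so $-f$ is a subgradient of $J$ at $Y$. Test this on the perturbations $h1_A$, with $h$ rational and $A$ measurable. It follows that almost everywhere

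$$|x-Y-h|\ge|x-Y|-f'h\quad\text{for all }h.$$

Thus $|f|\le1$, and $f=(x-Y)/|x-Y|$ whenever $Y\ne x$. $\square$

The last lemma is a form of the stability theorem of Diakonikolas, Kane and Pensia (2020). Its proof combines the minimax argument of Steinhardt, Charikar and Valiant (2018) with Gaussian rounding as in Depersin and Lecué (2022a).

**LEMMA 2.** *Let $X_1,\ldots,X_n$ be i.i.d. with mean zero and covariance matrix $\Sigma\preceq s^2I$, where $s>0$. Let $\ell\ge1$ and $\gamma=(\operatorname{tr}\Sigma/s^2+\ell)/n$. With probability at least $1-2e^{-\ell}$ there are weights $w_i\in[0,1]$ such that*

$$\frac1n\sum(1-w_i)\le C_1\gamma,\qquad\frac1n\sum w_iX_iX_i'\preceq C_1s^2I,\qquad\Big|\frac1n\sum w_iX_i\Big|\le C_1s\gamma^{1/2},$$

*where $C_1\ge1$ is an absolute constant.*

PROOF. Let $T=s\gamma^{-1/2}$, and let $\phi(t)$ be $t$ truncated to $[-T,T]$. Let $\zeta$ be either $\phi$ or $\phi^2/T$. Then $\zeta(0)=0$, $|\zeta|\le T$, and $\zeta$ is Lipschitz with constant two. Also $E\zeta(v'X)^2\le s^2$ for $|v|\le1$. Put

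$$Z=\sup_{|v|\le1}\Big|n^{-1}\sum\zeta(v'X_i)-E\zeta(v'X)\Big|.$$

Symmetrization and contraction give $EZ\le C(\operatorname{tr}\Sigma/n)^{1/2}$. Talagrand's inequality gives

$$Z\le C\{EZ+s(\ell/n)^{1/2}+T\ell/n\}\le Cs\gamma^{1/2}$$

with probability at least $1-e^{-\ell}$. For these inequalities see Boucheron, Lugosi and Massart (2013), Chapters 11 and 12. Since $|t-\phi(t)|\le t^2/T$, we also have $|E\phi(v'X)|\le s\gamma^{1/2}$. So with probability at least $1-2e^{-\ell}$, for all $|v|\le1$,

$$\Big|\frac1n\sum\phi(v'X_i)\Big|\le Cs\gamma^{1/2},\qquad\frac1n\sum\phi(v'X_i)^2\le Cs^2.\tag{3.14}$$

Fix a sample satisfying (3.14). Let $V\succeq0$ have trace one, and let $U$ be normal with mean zero and covariance $V$. For every $x$,

$$\min(x'Vx,T^2)\le4E\,\phi(U'x)^2.$$

Further, $\phi(U'x)^2\le\max(1,|U|^2)\,\phi(v'x)^2$ with $v=U/\max(1,|U|)$. Since $E|U|^2=1$, (3.14) yields

$$n^{-1}\sum\min(X_i'VX_i,T^2)\le C_2s^2$$

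for an absolute constant $C_2$. Hence the weights $w_i=I(X_i'VX_i\le T^2)$ belong to

$$W=\Big\{w\in[0,1]^n:\ n^{-1}\sum(1-w_i)\le C_2\gamma\Big\}$$

and satisfy $n^{-1}\sum w_iX_i'VX_i\le C_2s^2$.

This last expression is bilinear in $(w,V)$, and both range over compact convex sets. By the minimax theorem, a single $w\in W$ works for all $V$. This proves the first two assertions. For this $w$ and any unit vector $v$,

$$\Big|\frac1n\sum w_iv'X_i\Big|\le\Big|\frac1n\sum\phi(v'X_i)\Big|+\frac Tn\sum(1-w_i)+\frac1{nT}\sum w_i(v'X_i)^2\le Cs\gamma^{1/2}.\qquad\square$$
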